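# Maintaining a Monotone Deteriorating System with Limited Imperfect Repairs When Its Dynamics Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a system that can be repaired at most $N$ times between replacements and is weakened by every repair. Its dynamics are unknown and may change arbitrarily over time. We assume that an inspection reveals the expected cost of the coming period and that, under the same loads, this cost is no higher for a unit that was serviced more recently and repaired less often. For prepaid repairs, we determine exactly the best competitive ratio of a deterministic policy against a clairvoyant. It equals $2+\log_2(N+1)$ when $N+1$ is a power of two and is linear in between. An optimal rule halves a spending allowance each time the number of repairs doubles. For any repair cost $M$ up to the replacement cost $R$, we determine the ratio within an additive 2. We then consider a decision maker who knows the law of the operating environment and observes its past. The largest factor by which a perfect forecast can reduce the optimal cost is $(1+o(1))\ln Q/\ln\ln Q$, where $Q=\min\{N+1,\lceil R/M\rceil\}$. Constant guarantees hold if repairs do no damage and, against the optimal policy with a known discount factor, in the stationary Markov model of Kurt and Kharoufeh. All costs include the price of the first unit.

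**Keywords:** Reliability, limited repairs, competitive analysis, prophet inequality.

## 1 Introduction

This paper asks how well a repairable system can be maintained when its future deterioration cannot be predicted. A repair removes the accumulated wear but leaves the system weaker, and only a fixed number of repairs is permitted. Repairing too late wastes operating cost. Repairing too early uses up a scarce resource and does damage whose consequences depend on loads that have not yet occurred.

Kurt and Kharoufeh [12] studied this trade-off with turbine blades, limited warranties and finite pools of spares in mind. Extending the replacement model of Derman [5], they showed that a threshold policy is optimal under stochastically monotone deterioration. Computing their policy requires a transition matrix for every repair count, and the matrices must remain valid indefinitely. In practice, heavily reworked units are the ones for which data are scarcest, and missions change during the life of a system.

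Related models also require a deterioration law. This is true of the finite-horizon model with repair restrictions of Lugtigheid et al. [13] and of the environment-driven model of Abdul-Malak and Kharoufeh [1]. Recent data-driven work, such as Moradi et al. [15] and Ganesaraman and Kulkarni [8], estimates an unknown but stable law and treats perfect replacement. Competitive analysis [16] dispenses with a law and compares a policy with the best schedule in hindsight. Balancing operating cost against a fixed charge gives ratio 2 for ski rental [10] and for acknowledgment delays [6], and our case $N=0$ follows from that familiar argument. El-Yaniv and Karp [7] analyzed online replacement when offered cost rates vary within a known range. The bounds for metrical task systems [3] grow with the number of states, which is unbounded here. We know of no earlier competitive bound for repairs that cause lasting damage.

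We keep the monotonicity of [12] and drop the Markov property, stationarity and knowledge of the dynamics. The decision maker must still be able to assess the expected cost of the coming period. Theorems 1 and 2 give the best deterministic competitive ratio, exactly for prepaid repairs and within an additive 2 in general. The upper bound is attained by a rule that sees only its own costs. The lower bound applies even to policies that know what every other past decision would have cost. Theorem 3 determines, with its leading constant, the worst-case ratio between the optimal expected cost in an observed random environment and the cost of a clairvoyant. This is a prophet inequality in the sense of [11], and it also gives the worst-case quality of the unpenalized perfect-information bound [4]. Proposition 1 and Theorem 4 give constant guarantees when repairs do no damage and when the model is that of [12], respectively.

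We use three established techniques: potential functions [16], averaging over offline schedules [14], and exponential weights with few switches [2, 9]. The new ingredient is a comparison of two repair counts (Lemma 2). It leads to a binary splitting inequality that governs both the optimal rule and the matching lower bound.

Section 2 sets out the model. Section 3 treats deterministic policies, and section 4 treats the value of forecasts. Section 5 shows how the results depend on repair damage and on nonstationarity. Section 6 gives examples.

## 2 Model Description and Formulation

Decisions are made at epochs $t=0,1,\dots$, and period $t$ follows epoch $t$. The state is a pair $(u,n)$, where $u$ is the epoch of the last intervention and $n\in\Theta=\{0,\dots,N\}$ is the number of repairs of the current unit. The initial state is $(0,0)$. At epoch $t$, any finite sequence of the following interventions may be made:

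- a *repair*, which requires $n<N$, costs $M$ and leads to $(t,n+1)$;
- a *replacement*, which costs $R$ and leads to $(t,0)$.

Here $R>0$ and $0\le M\le R$. The case $M=0$ describes repairs that are prepaid with the unit, as under a warranty.

Operating in state $(u,n)$ during period $t$ costs $\ell_t(u,n)\in[0,\infty]$. An infinite value represents a failed unit, and we require $\ell_t(t,0)<\infty$. A *scenario* is an array $\ell$ that satisfies the following two assumptions.

**Assumption 1:** *$\ell_t(u,n)$ is nonincreasing in $u\in\{0,\dots,t\}$.*

**Assumption 2:** *$\ell_t(u,n)$ is nondecreasing in $n\in\Theta$.*

The assumptions compare units that face the same loads, and they place no restriction on the loads themselves. For example, let the deterioration level lie in $\{0,\dots,S\}$, with $S$ denoting failure, and put

$$X_u(u,n)=0,\qquad X_{t+1}(u,n)=f_t(X_t(u,n),n),\qquad \ell_t(u,n)=c_t(X_t(u,n),n).\tag{1}$$

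If every $f_t$ and $c_t$ is nondecreasing in both arguments, Assumptions 1 and 2 follow by induction on $t$.

By the *stationary model* we mean the model of [12] with nonnegative costs and with its three monotonicity assumptions. These say that the operating cost $c(s)$ is nondecreasing and that the transition law $P(\cdot|s,n)$ is stochastically nondecreasing in $s$ and in $n$. To write this model in the form (1), take independent uniform variables $U_t$, make $S$ absorbing, and let $f_t(s,n)$ be the $U_t$-quantile of $P(\cdot|s,n)$. For $s<S$, let $c_t(s,n)=c(s)+\beta[\rho P(S|s,n)+I]$, where $\beta$ is the discount factor, $\rho$ the failure penalty and $I$ the inspection cost. Let $c_t(S,n)=\infty$.

A *schedule* $\sigma$ lists the interventions at all epochs. Its cost through period $T$, including the price $R$ of the first unit, is $C_T(\sigma)$. Its total discounted cost, again including that price, is

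$$C^\beta(\sigma)=(1-\beta)\sum_{T\ge0}\beta^TC_T(\sigma),\qquad 0<\beta<1.\tag{2}$$

Every policy knows $N$, $M$ and $R$. A *model-free* policy observes only the value $\ell_t(u,n)$ for its own current state, at the start of each epoch and after each intervention. We call this value the *quote*. An *informed* policy knows the complete arrays $\ell_0,\dots,\ell_t$ at epoch $t$. A policy $\pi$ is *$\alpha$-competitive* if there is a constant $A$ such that

$$E\,C_T(\pi)\le\alpha\,C_T(\sigma)+A$$

for all scenarios, schedules and horizons. The expectation is over the policy's own randomization, if any. Throughout,

$$Q=\min\{N+1,\lceil R/M\rceil\},$$

and division by $M=0$ gives $\infty$. Thus $(Q-1)M\le R$, and either $Q=N+1$ or $QM\ge R$.

## 3 The Optimal Competitive Ratio

Define $r(0)=0$ and

$$r(x)=j+1+x/2^j\qquad\text{for }2^j\le x\le2^{j+1},\ j=0,1,\dots.$$

For $x\ge1$, this is the linear interpolation of $2+\log_2x$ between powers of two. It is concave and satisfies $r(2x)=r(x)+1$. Hence

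$$2r(k+d)\ge r(k)+r(d)+2\qquad\text{for integers }k\ge0,\ d\ge1,\tag{3}$$

with equality if $|k-d|\le1$. For $k=0$, inequality (3) just says that $r(d)\ge2$. The increments $r(n+1)-r(n)$ form the nonincreasing sequence $2,1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\dots$. Put

$$\eta=\min_{1\le d\le N+1}\frac{R+(d-1)M}{r(d)},\qquad \kappa=\frac R\eta,\qquad K=\min\{N+1,\lceil2\eta/M\rceil\},\tag{4}$$

where $d$ ranges over integers.

Next we describe a class of model-free policies. A *stage* is the part of a unit's life between two consecutive interventions, and stage $n$ is the one with repair count $n$. When a unit is installed, an *allowance rule* assigns it a number $q\le N+1$ of stages and positive allowances $b_0\ge\dots\ge b_{q-1}$. The sum of the allowances is the same for all units. Stage $n$ opens with a balance $w=b_n$. The rule also keeps a credit $y$, which is set to zero at the start of every epoch. It responds to a quote $x$ as follows.

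1. If $x\le y+w$, it subtracts $(x-y)^+$ from $w$ and operates for one period.
2. Otherwise it adds $w$ to $y$ and closes the stage. It repairs if $n<q-1$ and replaces if $n=q-1$. It then examines the new quote.

In words, the rule intervenes when a stage is about to overspend, and the unspent balance helps to pay for the current period only. Every epoch ends after finitely many steps, since $\ell_t(t,0)<\infty$.

The *halving rule* $\pi^*$ is the allowance rule that gives every unit $K$ stages with

$$b_n=\max\{\eta[r(n+1)-r(n)],\,M\}.\tag{5}$$

**Theorem 1:** *Under Assumptions 1 and 2, every schedule $\sigma$ and horizon $T$ satisfy*

$$C_T(\pi^*)\le\bar\kappa\,C_T(\sigma),\qquad\text{where }\ \bar\kappa=\frac{R+(K-1)M}{\eta}<\kappa+2.$$

**Theorem 2:** *No deterministic policy, even an informed one, is $\alpha$-competitive with $\alpha<\kappa$ over all scenarios that satisfy Assumptions 1 and 2. In particular, if $M=0$, the optimal deterministic competitive ratio is exactly $r(N+1)$, and the halving rule attains it.*

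Note that $\kappa\le r(Q)$. Indeed, for $Q<d\le N+1$ we have $1+(d-1)M/R\ge d/Q$ and $r(d)/d\le r(Q)/Q$. Taking $d=\lceil Q/\log_2Q\rceil$ in (4) then shows that the optimal ratio is $(1+o(1))\log_2Q$ as $Q\to\infty$.

By (2), Theorem 1 holds for all discount factors at once. In the stationary model it gives $E\,C^\beta(\pi^*)\le\bar\kappa(\vartheta+R)$, where $\vartheta$ is the optimal cost of [12] for a new system. If the one-period failure probabilities are also unknown and $M>0$, the rule can be run with $\rho$ omitted from the quotes. Every failure forces an intervention that costs at least $M$, so the guarantee then grows by a factor of at most $1+\rho/M$.

The proof of Theorem 1 requires two lemmas. Fix an allowance rule and a schedule $\sigma$, and let $n^\sigma(t)$ be the repair count of $\sigma$ during period $t$. Consider a stage $n$ of the rule that opens at epoch $u$ and closes at epoch $v\ge u$. We call it *quiet* if $\sigma$ makes no intervention at epochs $u+1,\dots,v$. We call it *covered* if it is quiet and $n^\sigma(u)\ge n$. The sets $\{u+1,\dots,v\}$ of distinct stages are disjoint.

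**Lemma 1:** *For every $T$, the following hold.*

*(i) The rule's operating cost through period $T$ is at most the total allowance of the stages opened by epoch $T$.*

*(ii) The operating cost of $\sigma$ through period $T$ is at least the total allowance of the covered stages closed by epoch $T$.*

**Proof:** Let the current stage claim an interval in the current period at each step. It claims $(y,x]$ in step 1, which is empty if $x\le y$, and it claims $(y,y+w]$ in step 2. The claims of a stage have total length at most its allowance, with equality once it closes. The claims made in one period are disjoint, and their total length is at least the quote that is finally paid. This proves (i).

Every claim in period $t$ by a stage in state $(u,n)$ lies in $(0,\ell_t(u,n)]$. If the stage is covered, then throughout periods $u,\dots,v$ the state $(u',n')$ of $\sigma$ satisfies $u'\le u$ and $n'\ge n$. By Assumptions 1 and 2, $\sigma$ pays at least $\ell_t(u,n)$ in each such period $t$. Hence the disjoint claims of covered stages in any period have total length at most the amount that $\sigma$ pays in that period. Summing over periods proves (ii). $\square$

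The next lemma shows that a schedule cannot become less damaged than the rule without paying for a block of stages.

**Lemma 2:** *Consider a unit of the rule that is installed at epoch $u$ and replaced at epoch $v$. Suppose $\sigma$ makes $k$ repairs and no replacement at epochs $u+1,\dots,v$, and let $1\le d\le n^\sigma(u)+1$. Then the total allowance of the unit's covered stages is at least*

$$\sum_{k\le n<\min\{k+d,q\}}b_n.$$

**Proof:** At most $k$ of the $q$ stages are not quiet. For $1\le i\le\min\{d,q-k\}$, consider the $i$th quiet stage, and let $j\le k$ be the number of earlier stages that are not quiet. Its repair count is $i-1+j$. When it opens, the count of $\sigma$ is at least $d-1+j$. The stage is therefore covered, and its allowance is at least $b_{i-1+k}$. $\square$

**Proof of Theorem 1:** For $1\le d\le K$, define

$$\varphi(d)=M+\sum_{n<d}(b_n-M).$$

By (5), $\varphi$ is nondecreasing and $\varphi(1)=b_0\ge2\eta$. Because the increments of $r$ are nonincreasing,

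$$\varphi(d)=\max_{0\le e\le d}\{\eta r(e)-(e-1)M\}\le R,$$

where $e$ ranges over integers and the inequality follows from (4) and $M\le R$. Define the potential

$$\Phi(t)=\varphi(\min\{n^\sigma(t)+1,K\})\in[2\eta,R].$$

Consider a unit of $\pi^*$ that is installed at $u$ and replaced at $v$. Let $Z$ be the total allowance of its covered stages plus the cost of the interventions of $\sigma$ at epochs $u+1,\dots,v$. We will show that

$$Z+\Phi(v)-\Phi(u)\ge2\eta.\tag{6}$$

Let $d=\min\{n^\sigma(u)+1,K\}$, and let $k$ be the number of repairs by $\sigma$ at these epochs. There are three cases.

1. If $\sigma$ replaces at one of these epochs, the left side of (6) is at least $R+2\eta-R$.

2. If $\sigma$ does not replace and $k+d\le K$, then $kM+\Phi(v)-\Phi(u)=\sum_{n=d}^{k+d-1}b_n$. By Lemma 2, (5) and (3), the left side of (6) is at least
$$\sum_{n=k}^{k+d-1}b_n+\sum_{n=d}^{k+d-1}b_n\ge\eta[2r(k+d)-r(k)-r(d)]\ge2\eta.$$

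3. If $\sigma$ does not replace and $k+d>K$, then $K<N+1$, because $k+d\le n^\sigma(v)+1$. Thus $KM\ge2\eta$. Every allowance is at least $M$, so Lemma 2 gives $Z\ge kM+(K-k)^+M\ge2\eta$. Also $\Phi(v)\ge\Phi(u)$.

Suppose $\pi^*$ makes $J$ replacements by epoch $T$. Summing (6) over the $J$ replaced units and applying Lemma 1 (ii) gives

$$2\eta J\le[C_T(\sigma)-R]+[R-2\eta].$$

Hence $C_T(\sigma)\ge2\eta(J+1)$. The allowances of one unit sum to $\varphi(K)+(K-1)M\le R+(K-1)M$, and its purchase and repairs cost at most $R+(K-1)M$. By Lemma 1 (i),

$$C_T(\pi^*)\le2(J+1)[R+(K-1)M]\le\bar\kappa\,C_T(\sigma).$$

Finally, $(K-1)M<2\eta$ implies $\bar\kappa<\kappa+2$. $\square$

The lower bound uses a random schedule built from the cases of equality in (3).

**Proof of Theorem 2:** Fix a deterministic informed policy $\pi$ and $0<\varepsilon<R/(N+1)$. Let $\ell_0\equiv0$. For $t\ge1$, let $(u_t,n_t)$ be the state of $\pi$ during period $t-1$, and define

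$$\ell_t(u,n)=\varepsilon\,\mathbf 1\{u\le u_t,\ n\ge n_t\}.\tag{7}$$

This recursively defines a scenario. It has the form (1) with two operational levels that cost $0$ and $\varepsilon$. Specifically, $f_{t-1}(s,n)=\mathbf 1\{n\ge n_t\}$ if $u_t=t-1$, and $f_{t-1}(s,n)=s$ otherwise.

Fix $T\ge1$. Let $0=t_0<t_1<\dots<t_m=T$, where $t_1,\dots,t_{m-1}$ are the intervention epochs of $\pi$ strictly between $0$ and $T$. Call each set $\{t_{i-1}+1,\dots,t_i\}$ a *run*. On this run, $u_t=t_{i-1}$ and $n_t$ is constant. The policy pays $\varepsilon$ in each of its periods, except possibly the last.

Divide the runs into groups, starting a new group whenever $\pi$ replaces at the boundary between two runs. Number the runs of each group $0,1,\dots$. The counts strictly increase within a group, so $n_t\ge j$ on run $j$, and a group has at most $N+1$ runs. If there are $J$ groups, then

$$C_T(\pi)\ge JR+\varepsilon T-J(N+1)\varepsilon\ge\Big(1-\frac{(N+1)\varepsilon}R\Big)(JR+\varepsilon T).\tag{8}$$

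We now build a schedule that makes one of the following *moves* in each group.

- *Renewal.* Replace at the first epoch of run 0, and do nothing else. By (7), no operating cost is paid in the group.
- *Move $(k,d)$, where $k+d\le N+1$.* This requires a current repair count below $d$. Repair at the first epoch of each of runs $0,\dots,k-1$ that exists, and do nothing else. The count stays below $k+d$. By (7), operating cost can be paid only on runs $j$ with $k\le j<k+d$. We say that the move *exposes* these $j$.

Let $D$ attain the minimum that defines $\eta$, and put $d_0=D$. As long as $d_{i-1}\ge2$, let $(k_i,d_i)$ be the pair $(\lfloor d_{i-1}/2\rfloor,\lceil d_{i-1}/2\rceil)$ in uniformly random order. This process stops with $d_h=1$ after a bounded number $h$ of steps. A *cycle* is the sequence of moves

$$(0,1),\ (k_h,d_h),\ \dots,\ (k_1,d_1),\ \text{renewal}.$$

Each move ensures the requirement of the next, also across consecutive cycles. Cycles have the following properties.

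1. The expected length of a cycle is $r(D)$. Indeed, equality in (3) shows that each split lowers $r(d_i)$ by one in conditional expectation. Hence $E\,h=r(D)-2$.

2. The interventions of a cycle cost at most $R+(D-1)M$, because $\sum_ik_i=D-1$.

3. Each $j<D$ is exposed once per cycle in expectation, and no other $j$ is exposed. Indeed, the number of exposures is
$$\mathbf 1\{j<1\}+\sum_{i=1}^h\big[\mathbf 1\{j<d_{i-1}\}-\mathbf 1\{j<k_i\}\big].$$
Given the earlier splits, $k_i$ and $d_i$ have the same law. Substituting $d_i$ for $k_i$ preserves the expectation and makes the expression telescope to $\mathbf 1\{j<D\}$.

Concatenate independent cycles. Draw the first from the length-biased distribution and enter it at a uniformly chosen position. This is feasible because a new unit meets the requirement of every move. The resulting sequence is stationary: at each position, the probability of a given move is its expected number of occurrences in a cycle divided by $r(D)$. Apply the successive moves to the successive groups. By properties 1–3 and $r(D)\ge\kappa$,

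$$E\,C_T(\sigma)\le R+\frac{J[R+(D-1)M]+\varepsilon T}{r(D)}\le R+\frac{JR+\varepsilon T}\kappa.\tag{9}$$

Some realization of $\sigma$ costs no more than this bound. Comparing (8) and (9) as $T\to\infty$, and then letting $\varepsilon\to0$, gives $\alpha\ge\kappa$. If $M=0$, then $\kappa=\bar\kappa=r(N+1)$. $\square$

Scenario (7) allows a worn unit to recover, as the assumptions of [12] do. The lower bound in the next section needs no recovery.

## 4 The Value of Perfect Forecasts

Suppose now that the scenario is random and that its law is known. We measure the largest possible value of a perfect forecast by

$$\Gamma=\sup\frac{\inf_\pi E\,C^\beta(\pi)}{E\inf_\sigma C^\beta(\sigma)}.$$

The supremum is over all $\beta\in(0,1)$ and all laws for which the denominator is finite. The informed policy $\pi$ may depend on both and may randomize. The infimum in the denominator is a limit of finite-horizon minima and is therefore measurable.

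**Theorem 3:** *Under Assumptions 1 and 2, as $Q\to\infty$,*

$$\Gamma=(1+o(1))\frac{\ln Q}{\ln\ln Q},$$

*uniformly in $N$, $M$ and $R$. The optimal competitive ratio of randomized informed policies has the same asymptotic value. The lower bounds hold even for irreversible deterioration with a fixed operating cost function, driven by a finite Markov environment.*

For the upper bound, we show that a little advice about a schedule suffices to compete with it, and then we remove the advice. Lemma 3 performs the second step. It adapts the combination of online algorithms by Blum and Burch [2], using the resampling method of Geulen et al. [9].

**Lemma 3:** *Let $\mu$ be a probability distribution on a measurable family of deterministic informed policies $\pi_a$ with finite costs, and let $\varepsilon>0$. There is a randomized informed policy $\pi$ such that*

$$E\,C_T(\pi)\le(1+\varepsilon)\Big[\sup_{a\in\mathcal A}C_T(\pi_a)+\frac R\varepsilon\ln\frac1{\mu(\mathcal A)}\Big]$$

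*for every scenario, every $T$ and every set $\mathcal A$ with $\mu(\mathcal A)>0$.*

**Proof:** Let $\lambda=\varepsilon/R$ and $C_{-1}=0$, and define

$$\Delta_t(a)=C_t(\pi_a)-C_{t-1}(\pi_a),\qquad W_t=\int e^{-\lambda C_t(\pi_a)}d\mu,\qquad d\mu_t=\frac{e^{-\lambda C_t(\pi_a)}}{W_t}d\mu.$$

An informed policy knows these quantities at epoch $t$. The policy $\pi$ starts with an index $a$ drawn from $\mu$. At epoch $t$, with probability $e^{-\lambda\Delta_t(a)}$, it keeps its index and copies the interventions of $\pi_a$. Otherwise it draws a new index from $\mu_t$ and makes a single replacement.

By induction, the index after epoch $t$ has law $\mu_t$, and the probability of a new draw is $1-W_t/W_{t-1}\le\ln(W_{t-1}/W_t)$. Also by induction, the unit of $\pi$ was serviced at least as recently as that of the current $\pi_a$ and has no more repairs. Copying is therefore feasible, and $\pi$ pays at most $\Delta_t(a)$ for its current index, plus $R$ if it made a new draw. By Jensen's inequality,

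$$\lambda\int\Delta_t\,d\mu_t\le\ln\int e^{\lambda\Delta_t}d\mu_t=\ln(W_{t-1}/W_t).$$

Summing over $t$ gives $E\,C_T(\pi)\le(R+1/\lambda)\ln(1/W_T)$. Restricting the integral that defines $W_T$ to $\mathcal A$ completes the proof. $\square$

**Proof of Theorem 3:** Put $z=\ln\ln Q$, and take $Q$ large.

*Upper bound.* Let $\varepsilon=1/z$, $G=\lceil(\ln Q)/z^5\rceil$ and $L=\lceil\ln Q/\ln G\rceil$. Then $G\ge2$ and $L=(1+o(1))(\ln Q)/z$. For $1\le i\le L$, a unit of *type $i$* has $q_i=\min\{G^i,Q\}$ stages, each with allowance $\varepsilon R/q_i$.

An infinite word $a$ in the letters *up*, *stay* and *reset* defines an allowance rule $\pi_a$. Its first unit has type 1. At each replacement it reads one letter and changes the type from $i$ to $\min\{i+1,L\}$, $i$ or $1$, respectively. Under $\mu$, the letters are independent. The letter *up* has probability $L/(L+2)$, and each other letter has probability $1/(L+2)$.

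Fix a scenario, a horizon $T$ and a schedule $\sigma$ with $\gamma=C_T(\sigma)/R<\infty$. We choose the letters one at a time so that $n^\sigma(u)+1\ge G^{i-1}/2$ whenever a unit of type $i$ is installed at epoch $u$. This invariant is automatic for $i=1$. Suppose such a unit is replaced at epoch $v\le T$, and consider the interventions of $\sigma$ at epochs $u+1,\dots,v$.

1. If they include a replacement, choose *reset*. This happens at most $\gamma-1$ times.

2. If they consist of $k<q_i/2$ repairs, choose *stay*. By Lemma 2 and the invariant, the covered stages have total allowance at least
$$\min\{G^{i-1}/2,\,q_i/2\}\,\varepsilon R/q_i\ge\varepsilon R/(2G).$$
By Lemma 1 (ii), this happens at most $2G\gamma/\varepsilon$ times.

3. If they consist of $k\ge q_i/2$ repairs and $i<L$, choose *up*. The invariant is preserved because $q_i=G^i$.

4. If they consist of $k\ge Q/2$ repairs and $i=L$, choose *stay*. If $Q=N+1$, this happens at most once for each unit of $\sigma$. Otherwise these repairs cost at least $R/2$. In either case, it happens at most $2\gamma$ times.

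There are thus at most $3G\gamma/\varepsilon$ letters *stay* and at most $L\gamma$ letters *up*. Let $\mathcal A$ be the set of words that begin with the chosen letters. Then

$$\ln\frac1{\mu(\mathcal A)}\le\Big[2+\Big(1+\frac{3G}\varepsilon\Big)\ln(L+2)\Big]\gamma.$$

All rules $\pi_a$ with $a\in\mathcal A$ agree through period $T$. The purchase, repairs and allowances of a type $i$ unit total $(1+\varepsilon)R+(q_i-1)M\le3R$. Set aside the units that are followed by *stay*. The remaining units, including the one in use at $T$, contain each type at most $\gamma$ times. Since $\sum_i(q_i-1)M\le3(Q-1)M\le3R$, Lemma 1 (i) gives

$$C_T(\pi_a)\le[(1+\varepsilon)L+3+9G/\varepsilon]\,\gamma R\qquad\text{for }a\in\mathcal A.$$

The policy of Lemma 3 therefore satisfies

$$E\,C_T(\pi)\le\big[(1+\varepsilon)^2L+O(G\varepsilon^{-2}\ln(L+2))\big]C_T(\sigma).$$

The error term is $O((\ln Q)/z^2)=o(L)$. This proves the upper bound on the competitive ratio and, by (2), on $\Gamma$.

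*Lower bound.* Now let

$$F=1+\lceil z^2\ln Q\rceil,\qquad p=\frac1{z\ln Q},\qquad L=\Big\lfloor\frac{\ln(Q/z)}{\ln F}\Big\rfloor.$$

Again $L=(1+o(1))(\ln Q)/z$. For $1\le j\le L$, let $H_j=F^j-F^{j-1}$. The deterioration levels, ordered by cost, are level 0 with cost zero, a worn level $s_j$ with cost $R/H_j$ for each $j$, and failure.

The environment repeats independent *rounds*, each made up of phases $1,\dots,L$. Phase $j$ begins with $H_j$ *blocks* of three periods.

- In the first period, a shock takes level $s$ to $\max\{s,s_j\}$.
- In the second, a load makes every worn unit fail. Independently with probability $p$, the load is *severe* and makes every unit fail.
- In the third, nothing happens.

The phase continues with $N+1$ periods of overload, each of which makes every unit with $n\ge F^j$ fail and leaves other units unchanged. It ends with one period in which nothing happens. This model has the form (1), no transition lowers the level, and the environment is a finite Markov chain.

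A clairvoyant can start each round with a new unit and make one repair per block. It repairs at the second epoch of the block if the load will not be severe, and at the third epoch otherwise. After the blocks of phase $j$, its count is $F^j-1\le N$, so it survives the overload. Its expected cost per round is

$$R+(F^L-1)M+LpR\le(1+2/z)R.\tag{10}$$

Now consider phase $j$ under an informed policy with finite cost. Call a block *early* if the policy intervenes at its second epoch. In a block that is not early, the policy pays at least $R/H_j$ and must intervene at the third epoch. In an early block with a severe load, it must intervene twice.

Suppose the policy makes no replacement in the phase. It must then enter the overload with a count below $F^j$, since otherwise it would need $N+1$ further repairs. Every block requires at least one repair, so fewer than $F^j-H_j=F^{j-1}$ blocks are both early and severe.

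Let $Y$ be the number of early blocks that are preceded, within the phase, by fewer than $F^{j-1}$ early severe blocks. The phase costs at least $R(1-Y/H_j)$. This is clear if there is a replacement, and otherwise $Y$ counts all early blocks. At most $F^{j-1}$ of the blocks counted by $Y$ are severe. Whether a block is counted is decided before its severity is revealed, so $p\,EY\le F^{j-1}$. The expected cost of a round is therefore at least

$$LR\Big(1-\frac1{p(F-1)}\Big)\ge LR(1-1/z).\tag{11}$$

Comparing (10) and (11) over many rounds gives the lower bound on the competitive ratio. Because rounds have a fixed length, letting $\beta\to1$ gives the same bound on $\Gamma$. $\square$

The policy in the upper bound uses the costs of states that it does not occupy. For randomized model-free policies, Theorems 1 and 3 place the optimal ratio between $(1-o(1))\ln Q/\ln\ln Q$ and $(1+o(1))\log_2Q$. We have not closed this gap.

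## 5 Sensitivity Analysis

The lower bounds above combine damaging repairs with a changing environment. Here we remove each feature in turn. Proposition 1 shows that a limit on the number of repairs does not by itself cause the logarithm. Its proof is the classical balancing argument [6, 10].

**Proposition 1:** *Suppose Assumption 1 holds and $\ell_t(u,n)$ does not depend on $n$. Then the allowance rule $\pi$ with $N+1$ stages, each with allowance $b=(R+NM)/(N+1)$, satisfies $C_T(\pi)\le2C_T(\sigma)+R$ for all $\sigma$ and $T$.*

**Proof:** Suppose that by epoch $T$ the rule makes $J$ interventions, while $\sigma$ makes $i$ interventions and uses $j$ units. Since $i+1\le j(N+1)$, the purchases and repairs of $\sigma$ cost

$$j(R-M)+(i+1)M\ge(i+1)b.$$

At least $J-i$ closed stages are quiet, and the proof of Lemma 1 (ii) now applies to every quiet stage. Hence $C_T(\sigma)\ge(J+1)b$. The rule pays $R$ for its first unit, at most $Jb$ for interventions and at most $(J+1)b$ for operation. $\square$

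Next we return to the stationary model and suppose that $\beta$ is known. The *pace rule* gives its $j$th unit $Q$ stages and the rate $\theta_j=j(1-\beta)R$. It continues a stage in state $(u,n)$ at epoch $t$ if and only if

$$\sum_{s=u}^t\ell_s(u,n)\le\theta_j(t-u+1).$$

Otherwise it repairs, or replaces if $n=Q-1$. This rule is model-free, and each epoch ends after finitely many steps because $\theta_j\to\infty$.

**Theorem 4:** *In the stationary model, the pace rule $\pi$ satisfies $E\,C^\beta(\pi)\le72(\vartheta+R)$.*

The constant has not been optimized. It does not depend on the number of levels, the repair limit, the costs or the discount factor.

**Proof:** Let $\pi'$ be an optimal stationary policy when the repair limit is lowered to $Q-1$, and let $V=E\,C^\beta(\pi')$. We first show that $V\le2(\vartheta+R)$. This is trivial if $Q=N+1$. Otherwise, simulate an optimal policy for limit $N$ and copy its interventions, but replace whenever a repair would raise the count to $Q$. By Assumptions 1 and 2, operating costs do not increase. Each added replacement can be charged to $Q$ distinct repairs of the simulated policy, which occur no later and cost $QM\ge R$.

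Let $\xi$ be an independent horizon with $\Pr(\xi\ge t)=\beta^t$. For $n<Q$, let $I_n$ be the interval of periods $t\le\xi$ in which the first unit of $\pi'$ operates with count $n$. Let $m_n=E|I_n|$, let $e_n$ be the expected operating cost of $\pi'$ on $I_n$, and put $m=\sum_nm_n$. If $\zeta\le\infty$ is the first replacement epoch of $\pi'$, then $(1-\beta)m=1-E\beta^\zeta$. Renewal at $\zeta$ gives $V\ge R+\sum_ne_n+V\,E\beta^\zeta$, that is,

$$R+\sum_ne_n\le(1-\beta)mV.\tag{12}$$

Fix a rate $\theta\ge4(1-\beta)V$, and let $\tau_n$ be the length of stage $n$ under the pace rule with this rate. For an integer $h\ge1$, call $t$ *good* if such a stage, opened at $t$, would last at least $h$ periods. This event depends only on $U_t,U_{t+1},\dots$, so it is independent of $\{t\in I_n\}$. The expected number of good periods in $I_n$ is therefore $m_n\Pr(\tau_n\ge h)$.

We bound the number of other periods by the covering argument of the maximal ergodic lemma. Suppose $t\in I_n$ is not good and is not among the last $h-1$ elements of $I_n$. By Assumption 1, $t$ starts a subinterval of $I_n$ on which $\pi'$ pays more than $\theta$ times the length. Choosing these subintervals greedily from the left covers all such $t$ by disjoint intervals. Hence

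$$m_n\Pr(\tau_n\ge h)\ge m_n-(h-1)-e_n/\theta.$$

For $m_n>0$, take $h=\lfloor x\rfloor+1$ and integrate over $x\in[0,m_n]$ to obtain

$$E\min\{\tau_n,m_n\}\ge m_n/2-e_n/\theta.$$

This also holds if $m_n=0$. By (12), the variable $Y=\sum_n\min\{\tau_n,m_n\}\in[0,m]$ has mean at least $m/4$. The life $\Lambda=\sum_n\tau_n$ of the unit is at least $Y$. Convexity, the bound $(1-\beta)m\le1$ and (12) then give

$$1-E\beta^\Lambda\ge\frac{1-\beta^m}4\ge\frac{(1-\beta)m}8\ge\frac R{8V}.\tag{13}$$

Let $t_j$ be the epoch at which the pace rule installs unit $j$. Inequality (13) applies, conditionally on the past, to every unit $j\ge4V/R$. Therefore

$$\sum_jE\beta^{t_j}\le4V/R+8V/R=12V/R.$$

The purchase and repairs of unit $j$ have discounted cost at most $2R\beta^{t_j}$. By summation by parts, the discounted operating cost of each of its stages is at most that of paying $\theta_j$ per period. Every installation raises this rate by $(1-\beta)R$, so the total discounted operating cost is at most $R\sum_j\beta^{t_j}$. It follows that $E\,C^\beta(\pi)\le36V\le72(\vartheta+R)$. $\square$

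## 6 Numerical Illustrations

The following values are computed from (4) and (5). They are worst-case ratios over all scenarios and do not estimate performance on a particular system.

**Example 1:** Let $M=0$. For $N=0,1,2,3$ and $9$, the optimal deterministic ratios are $2$, $3$, $3.5$, $4$ and $5.25$.

With $N=3$ and $R=4000$, the allowances are $2000$, $1000$, $500$ and $500$. In scenario (7), as $\varepsilon\to0$, the halving rule spends $8000$ on each unit. The cycle in the proof of Theorem 2 consists of the moves $(0,1)$, $(1,1)$, $(2,2)$ and renewal. These cost $2000$, $1000$, $1000$ and $4000$, so the clairvoyant spends $8000$ while the rule uses four units.

**Example 2:** The shape of the allowances matters. Let $M=0$, and give each of the $N+1$ stages the allowance $R/(N+1)$. By Proposition 1, this rule is 2-competitive when repairs do no damage. In scenario (7), however, a schedule that never intervenes pays only during the rule's first stage of each unit. The ratio is thus at least $2(N+1)$. For $N=9$, this is $20$, against $5.25$ for the halving rule.

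**Example 3:** Table 1 uses $N=9$ and the four pairs of repair and replacement costs in the examples of [12]. In each case, the halving rule uses at most four of the nine permitted repairs.

| $R$ | $M$ | Allowances (rounded) | Lower bound $\kappa$ | Guarantee $\bar\kappa$ |
|---|---|---|---|---|
| 5000 | 800 | 3700, 1850, 925, 925, 800 | 2.70 | 4.44 |
| 3000 | 800 | 2533, 1267, 800, 800 | 2.36 | 4.27 |
| 3000 | 600 | 2400, 1200, 600, 600 | 2.50 | 4.00 |
| 2000 | 500 | 1667, 833, 500, 500 | 2.40 | 4.20 |

Table 1: The halving rule for Example 3. Lower bounds are rounded down and guarantees are rounded up.
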